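# Multi-User Delayed Bandits with Arm-Dependent and Adaptive Delays: Minimax Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial bandit problem with multi-user delayed feedback, one of $N$ arms is shown to $M$ users in each of $T$ rounds, and each user reports a loss after an individual delay. Li, Guo, Li, Wang and Jia bounded the expected regret by $\mathcal O(\sqrt{TM^2\ln N(N\mathrm e+4d_{max})})$ for an oblivious adversary and arm-independent delays. We determine the minimax regret, up to universal constants, for every array of delays, which may depend on the user, the round and the arm. If user $j$ always has delay $d^j$ and $T\ge N$, the answer is $\Theta(M\sqrt{NT}+\sum_j\min\{T,\sqrt{Td^j\ln N}\})$. The upper bound is attained by an algorithm, MUD-FTRL, that uses only a prior on the arms. In the model of Li et al. the uniform prior is optimal, so neither $T$ nor the delays need to be known. The guarantee also holds with high probability when losses and delays are chosen adaptively. The delay term is then that of the realized array and does not grow with the confidence level.

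## I. Introduction

The multi-armed bandit (MAB) problem models repeated decisions in which only the outcome of the chosen action is seen. In recommendation and caching, one decision serves many users, and their responses come back at different times. Li et al. [1] formalized this as an adversarial bandit with multi-user delayed feedback and proposed the algorithm MUD-EXP3.

Let $\Omega$ be the set of reports still missing after round $T$. Let $D_j$ be the total delay of the reports received from user $j$, and let $D=\sum_jD_j$. At the best learning rate, the bound in their main theorem has order
$$M\sqrt{NT\ln N}+\sqrt{MD\ln N}+|\Omega|.\tag{1}$$
This leaves three questions open. Must one slow user raise the cost of all the others, as the product $MD$ suggests? What happens when the response time depends on the item shown? What happens when users react to earlier decisions?

We answer all three. The simplest consequence of our results is that (1) can be replaced, without any tuning, by
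$$\mathcal O\Big(M\sqrt{NT}+\sum_{j=1}^M\sqrt{D_j\ln N}+|\Omega|\Big).\tag{2}$$
This never has larger order than (1), and it can be smaller by a factor of $\sqrt M$. Our contributions are as follows.

- We define a complexity $\Gamma^*$ for delays that depend on the user, the round and the arm. For every such array, the minimax regret is $\Theta(M\min\{T,\sqrt{NT}\}+\Gamma^*)$ (Theorem 2).
- We give an anytime algorithm that attains this rate. It needs no information about arm-independent delays, and only a suitable ranking of the arms for arm-dependent delays.
- We prove the upper bound with high probability against adaptively chosen losses and delays, with no extra logarithmic factor in the delay term (Theorem 1).
- We derive closed forms for users and arms with persistent response times (Corollary 2).

Section II reviews earlier work, and Section III defines the model. Section IV presents the algorithm, and Section V analyzes the regret. Section VI treats special cases, and Section VII concludes.

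## II. Related Work

We discuss bandits without delay, then single-user delays, then feedback that arrives in parts.

### A. Multi-Armed Bandit

Auer et al. [2] analyzed EXP3 and proved a lower bound of order $\sqrt{NT}$. Audibert and Bubeck [3] attained this order. Both papers obtain high-probability bounds from optimistic gain estimates. Gerchinovitz and Lattimore [4] showed that order $\sqrt{NT\ln(1/\delta)}$ is unavoidable at confidence $1-\delta$.

### B. Delayed Feedback

For one user, EXP3 has regret $\mathcal O(\sqrt{(NT+D)\ln N})$ [5]–[7]. Zimmert and Seldin [8] refined the skipping technique of [6] and obtained
$$\mathcal O\Big(\sqrt{NT}+\min_{S\subseteq[T]}\Big\{|S|+\sqrt{\ln N\textstyle\sum_{t\notin S}d_t}\Big\}\Big).$$
Masoudian et al. [9] matched this bound for non-increasing delays. György and Joulani [10] gave high-probability bounds of order $\sqrt{NT+D}$, up to logarithms. Van der Hoeven and Cesa-Bianchi [11] proved upper bounds for arm-dependent delays. The recent reduction of Ryabchenko et al. [12] for convex losses also measures delay by a total with skipping.

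Gatmiry and Schneider [13] went beyond the total delay. For full information and known, arm-independent delays, they bounded the regret by a convex program. They matched it for two experts, using signs of Brownian increments as losses.

### C. Multi-User and Composite Feedback

In composite anonymous feedback [14], parts of different losses are observed only through their sum. Here, as in [1], each report identifies its round. The evolving-observation framework of Bar-On and Mansour [15] covers the model of [1], but its worst-case delay term is no smaller than $\sqrt{MD}$. One can also run [8] after waiting for all $M$ reports of a round, which charges every user the largest delay.

### D. Discussion

The bandit bounds above are stated through sums of delays. Section VI shows that in the multi-user problem they can be off by a polynomial factor.

Our closest antecedent is [13]. For one user, the quantity $\Gamma_i(1)$ below reformulates its dual program, and our lower bound adapts its construction. We also borrow:

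- the hybrid regularizer of [8];
- the optimistic gain estimates of [2], [3];
- the view of regularization as a budget lent to pending feedback, from Banker-OMD [16];
- the online primal-dual method [17];
- tuning by accumulated cost, as in AdaHedge [18].

The main new steps are a pathwise analysis that charges each delay to the arm that caused it (Lemmas 2 and 3) and a uniform sampling inequality for adaptively chosen delays (Lemma 4).

## III. Problem Formulation

Write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. There are $N\ge2$ arms and $M\ge1$ users. Round $t$ proceeds as follows.

1. Knowing the past, the adversary secretly fixes a loss $l_i^j(t)\in[0,1]$ and a delay $d_i^j(t)\in\{0,1,\dots,\infty\}$ for each arm $i$ and user $j$.
2. The player draws an arm $A_t$ and suffers $\sum_jl_{A_t}^j(t)$.
3. The player receives every report $(s,j,l^j_{A_s}(s))$ with $s+d^j_{A_s}(s)=t$.

Let $\mathcal F_t$ be generated by everything that precedes the draw of $A_t$, including step 1. The regret against arm $i$, on the realized losses, is
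$$R_i=\sum_{t=1}^T\sum_{j=1}^M\big(l^j_{A_t}(t)-l_i^j(t)\big).$$
An *oblivious* adversary fixes all losses and delays in advance, and then we write $\mathcal R=\max_i\mathbb E R_i$. The model of [1] is the oblivious case with $d_i^j(t)=d_t^j\ge1$ for all $i$.

For a fixed delay array $\mathbf d$, the *minimax regret* $\mathcal R^*(\mathbf d)$ is the infimum, over players who know $T$ and $\mathbf d$, of the supremum of $\mathcal R$ over losses.

The *window* of a report is the set of rounds, starting with its own, that are decided before it arrives:
$$I_i^j(t)=\{s\in[T]:t\le s\le t+d_i^j(t)\}.$$
For $\mu\in[0,\infty)^T$, write $\mu(I)=\sum_{s\in I}\mu_s$ and $|\mu|=\mu([T])$. With $f(m)=\min\{1,\sqrt m\}$, define
$$\Gamma_i(m)=\max_{|\mu|\le m}\sum_{t=1}^T\sum_{j=1}^Mf\big(\mu(I_i^j(t))\big),\qquad \Gamma^*=\inf_\pi\max_i\Gamma_i\Big(\ln\frac{\mathrm e}{\pi_i}\Big).\tag{3}$$
Here $\pi$ ranges over positive probability vectors on $[N]$. One may read $\mu_s$ as the information about arm $i$ released in round $s$. Each report is charged for the information released while it is pending.

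Each $\Gamma_i$ is non-decreasing, and
$$\Gamma_i(cm)\le\sqrt c\,\Gamma_i(m)\qquad(c\ge1).\tag{4}$$
If the delays do not depend on the arm, all $\Gamma_i$ coincide and the uniform $\pi$ attains the infimum.

## IV. Algorithm

MUD-FTRL (Multi-User Delayed Follow-The-Regularized-Leader) takes a prior $\pi$ and a confidence parameter $\alpha\ge1$. The defaults are the uniform prior and $\alpha=1$.

### A. Tickets and Potential

Put $c_i=\ln(\mathrm e/\pi_i)$ and
$$\psi_i(w)=\frac{w\ln(w/\pi_i)-w+\pi_i}{c_i}+2\Big(\sqrt w-\frac1{\sqrt N}\Big)^2,\qquad \kappa_i(w)=\frac w{c_i}+\sqrt{\frac wN}.$$
Direct calculation gives
$$\psi_i\ge0,\qquad \psi_i(0)\le\pi_i+2/N,\qquad\psi_i(1)\le3,\qquad w^2\psi_i''(w)=\kappa_i(w).\tag{5}$$

Each pull opens $M$ *tickets*, one per user. A ticket closes when its report arrives. Ticket $x$ carries its arm $i_x$, a sampling weight $q_x$, an allowance $\theta_x$, and an *age* $m_x$ that the algorithm may raise while the ticket is open. Define
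$$\lambda(m)=\begin{cases}m^{-1/2},&0<m<1,\\0,&m\ge1,\end{cases}\qquad h(u)=\begin{cases}0,&u\le0,\\u^2,&0\le u\le1,\\2u-1,&u\ge1.\end{cases}$$
Given a budget $B_i$ and a score $W_i$ for each arm, the potential on the probability simplex is
$$\Phi(p)=\sum_{i=1}^N\big(32B_i\psi_i(p_i)-W_ip_i\big)-\sum_{x\text{ open}}\lambda(m_x)\,h\Big(\frac{p_{i_x}}{q_x}-1\Big).\tag{6}$$
Crediting a late gain is expensive if the arm has become more likely since it was pulled. The last sum in (6) holds a reserve against this expense.

### B. Pools and Adaptive Budgets

Reserves use up the curvature of the regularizer, so they must be rationed. The *level* of $q>0$ is the power of two $z$ with $z\le q<2z$. The *pool* $(i,z)$ consists of the open tickets of arm $i$ whose sampling weight has level $z$. Its *load* is $\sum_x\lambda(m_x)$, and its *capacity* is $B_i\kappa_i(z)$.

When a pool is overloaded, all its tickets age. This releases reserve and reduces the credit that the arm will later receive. The budget of the arm grows with its accumulated charge $K_i$.

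> **Algorithm 1: MUD-FTRL**
>
> Start with no tickets and with $W_i=0$ for all $i$. For $t=1,2,\dots$:
>
> 1. Set $\gamma_t=\min\{1/N,\sqrt{\alpha/(Nt)}\}$. For each arm $i$, summing over all its open and closed tickets, set
> $$K_i(t)=\sum_{x:\,i_x=i}\frac{f(m_x)-\theta_x}{q_x},\qquad B_i=B_i(t)=\frac M{\gamma_t}+K_i(t).$$
> 2. Let $p(t)$ minimize $\Phi$. Set $q_i(t)=p_i(t)+\gamma_t$ and $\theta_i(t)=\frac{\gamma_t}2\max\{N,1/q_i(t)\}$.
> 3. Draw $A_t=i$ with probability $q_i(t)/(1+N\gamma_t)$.
> 4. For $i=A_t$, open $M$ tickets with $q_x=q_i(t)$, $\theta_x=\theta_i(t)$ and $m_x=\theta_x^2$. Let $(i,z)$ be their pool.
> 5. Find the least $y_t\ge0$ with $\sum_{x\in(i,z)}\lambda(m_x+y_t)\le B_i\kappa_i(z)$. Add $y_t$ to every age in this pool.
> 6. For each arriving report, with ticket $x$ and loss $l_x$, close $x$ and add $b_x/q_x$ to $W_{i_x}$, where
> $$b_x=[\,1-l_x+4\theta_x-3f(m_x)\,]_+.$$

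The number $y_t$ exists because $\lambda$ is right-continuous, non-increasing and zero on $[1,\infty)$. We always have $\theta_x\le1/2$ and $f(m_x)\ge\theta_x$. Budgets never decrease, so every pool is within capacity at step 2. By Lemma 1, a round requires one separable convex minimization and one monotone scalar search.

## V. Regret Analysis

The reports of a round share one draw, so an early report reveals the arm behind the later ones. Importance weights are therefore not conditionally unbiased in order of arrival. We handle arrivals by pathwise arguments and index every martingale by the order of play.

### A. Regret of MUD-FTRL

Lemmas 1 and 2 bound the estimated regret by the budgets. Lemmas 3 and 4 bound the budgets. Lemma 5 controls the estimation error.

Fix $T$, and write
$$\gamma=\gamma_T,\qquad g_x=1-l_x,\qquad \bar B_i=M/\gamma+K_i(T+1).$$
Unrestricted sums over $x$ cover all tickets opened by round $T$.

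**Lemma 1.** *If every load is at most twice the capacity of its pool, then $\Phi$ is convex.*

*Proof.* Write $\Phi(p)=\sum_iF_i(p_i)$. Each $F_i$ is continuous on $[0,1]$, continuously differentiable on $(0,1]$, and piecewise smooth.

The reserve of ticket $x$ has second derivative $2\lambda(m_x)/q_x^2\le8\lambda(m_x)/w^2$ for $q_x<w<2q_x$, and zero outside $[q_x,2q_x]$. The tickets with $w/2<q_x<w$ lie in at most two pools of arm $i$, both of level below $w$. Their total load is therefore at most $4B_i\kappa_i(w)$. By (5), except at finitely many points,
$$w^2F_i''(w)\ge32B_i\kappa_i(w)-8\cdot4B_i\kappa_i(w)=0.\qquad\blacksquare$$

**Lemma 2.** *On every sample path and for every arm $i$,*
$$\sum_{x:\,i_x=i}\frac{g_x+\theta_x}{q_x}-\sum_xg_x\le2\sum_x\theta_x+99\bar B_i+32\sum_k\Big(\pi_k+\frac2N\Big)\bar B_k.$$

*Proof.* We track $\min\Phi$, which is initially nonnegative.

*Opening and ageing.* Carry out steps 4 and 5 in two stages. First insert the new tickets with age $\theta_x^2+y_t$, leaving the old ages unchanged. The old tickets and the new tickets each have load at most the capacity, so the potential is convex by Lemma 1. The inserted terms vanish near $p(t)$, because $q_x>p_{A_t}(t)$. Thus $p(t)$ is still a local minimizer, hence a global one, and the minimum is unchanged.

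Next age the old tickets. This raises $\Phi$ pointwise, as does any increase of a budget.

*Closing.* Closing ticket $x$ adds $-b_x(1+u)+\lambda(m_x)h(u)$ to $\Phi(p)$, where $u=p_{i_x}/q_x-1$. We claim that this is at least $-(g_x+2\theta_x)$. The claim is clear if $b_x=0$.

If $b_x>0$, then $m_x<1$, because $g_x+4\theta_x\le3$. Hence $\lambda:=\lambda(m_x)=1/f(m_x)>1$. Also $b_x\le g_x+\theta_x<2$. The function $\lambda h(u)-b_xu$ is nonnegative for $u\le0$, is at least $-b_x^2/(4\lambda)\ge-f(m_x)$ on $[0,1]$, and increases for $u\ge1$. The change in $\Phi(p)$ is therefore at least
$$-b_x-f(m_x)=-g_x-4\theta_x+2f(m_x)\ge-g_x-2\theta_x.$$

*Conclusion.* For the analysis only, close all remaining tickets after round $T$. Evaluating the final potential at vertex $i$ and using (5) gives
$$-\sum_x(g_x+2\theta_x)\le96\bar B_i+32\sum_k(\pi_k+2/N)\bar B_k-W_i.$$
Finally, $b_x\ge g_x+\theta_x-3(f(m_x)-\theta_x)$. Hence $W_i\ge\sum_{x:i_x=i}(g_x+\theta_x)/q_x-3\bar B_i$. ∎

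To bound $\bar B_i$, fix the arm $i$. Let $z(t)$ be the level of $q_i(t)$. It is $\mathcal F_t$-measurable and belongs to the set $\mathcal Z$ of powers of two in $(\gamma/2,1]$. Call a family $(\mu^z)_{z\in\mathcal Z}$ of vectors in $[0,\infty)^T$ *admissible* if
$$\sum_z\frac{\kappa_i(z)}z|\mu^z|=\sum_z\Big(\frac1{c_i}+\frac1{\sqrt{Nz}}\Big)|\mu^z|\le1.\tag{7}$$
With $f_\theta(m)=\min\{1,\sqrt m,m/(2\theta)\}$, define
$$H_i=\max_{(\mu^z)\text{ admissible}}\ \sum_{t:\,A_t=i}\frac1{z(t)}\sum_{j=1}^Mf_{\theta_i(t)}\big(\mu^{z(t)}(I_i^j(t))\big).$$

**Lemma 3.** *On every sample path, $\bar B_i\le24H_i+17M/\gamma$.*

*Proof.* The charge $K_i$ changes only in rounds with $A_t=i$. In such a round, with $z=z(t)$, we claim that
$$\frac{\kappa_i(z)}{4z}B_i(t)\,y_t\le K_i(t+1)-K_i(t)\le\frac{4M}\gamma.\tag{8}$$
We may assume $y_t>0$. Let $m_x$ denote the ages in the pool just before step 5, and put $\Lambda(y)=\sum_{x\in(i,z)}\lambda(m_x+y)$. For $y<y_t$ we have $\Lambda(y)>B_i(t)\kappa_i(z)$. The left inequality follows by integration, since $f'=\lambda/2$ almost everywhere and $q_x<2z$.

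For the right inequality, note that $f+\lambda$ is non-increasing. The old tickets were within capacity, and the new ones add load $M/\theta_i(t)$. Thus, for $y<y_t$,
$$\sum_{x\in(i,z)}\big(f(m_x+y)-f(m_x)\big)\le\Lambda(0)-\Lambda(y)\le M/\theta_i(t).$$
Let $y\uparrow y_t$, and use $q_x\ge z$ and $z\theta_i(t)\ge\gamma/4$. This proves (8).

Put $K=K_i(T+1)$. If $K<16M/\gamma$, we are done. Otherwise let $\tau$ be the first index with $K_i(\tau)\ge K/4$. By (8), $K_i(\tau)\le K/2$.

Define $\mu_t^z=y_t$ if $t\ge\tau$, $A_t=i$ and $z(t)=z$, and $\mu^z_t=0$ otherwise. Since $B_i(t)\ge K/4$ for $t\ge\tau$, summing (8) gives
$$\sum_z\frac{\kappa_i(z)}z|\mu^z|\le\frac{4(K-K_i(\tau))}{K/4}\le12.$$
So $(\mu^z/12)$ is admissible.

Consider the ticket of arm $i$ opened in round $t$ for user $j$. From round $\tau$ onward, its age grows by at most $\Delta=\mu^{z(t)}(I_i^j(t))$. Its age is always at least $\theta_i(t)^2$, so $f(m_x)$ grows by at most $f_{\theta_i(t)}(\Delta)\le12f_{\theta_i(t)}(\Delta/12)$. Dividing by $q_x\ge z(t)$ and summing gives $K/2\le K-K_i(\tau)\le12H_i$. ∎

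We now need a standard concentration bound. If each $X_t\in[0,1]$ is $\mathcal F_{t+1}$-measurable, then with probability at least $1-\delta$,
$$\sum_{t\le T}X_t\le2\sum_{t\le T}\mathbb E[X_t\mid\mathcal F_t]+\ln(1/\delta).\tag{9}$$
Indeed, $\mathrm e^a\le1+2a$ on $[0,1]$, so $\exp\sum_t(X_t-2\mathbb E[X_t\mid\mathcal F_t])$ has mean at most one, and Markov's inequality applies.

The maximizing family in $H_i$ depends on the whole run. The next proof replaces it by random sets of time blocks, over which a union bound is affordable.

**Lemma 4.** *Let $T\ge\alpha N$. For every adaptive adversary and each arm $i$, with probability at least $1-\delta$,*
$$H_i\le16\,\Gamma_i(c_i)+82M\sqrt{NT}+\frac{8M}\gamma\ln\frac1\delta.$$

*Proof.* Here $\gamma=\sqrt{\alpha/(NT)}$, so $1/\gamma\le\sqrt{NT}$.

*Step 1: scales.* Put $\vartheta_z=\frac\gamma4\max\{N,1/z\}\le1/2$, so that $\theta_i(t)\ge\vartheta_{z(t)}$. Let $\mathcal E_z$ be the set of powers of two in $[\vartheta_z,1]$, and let $\phi_\epsilon(m)=\min\{1,m/\epsilon^2\}$. Then
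$$f_{\vartheta_z}(m)\le\sum_{\epsilon\in\mathcal E_z}\epsilon\,\phi_\epsilon(m)\le4f(m).\tag{10}$$
For the upper bound, split the sum at $\epsilon=f(m)$ into two geometric series.

For the lower bound, let $\epsilon_0=\min\mathcal E_z<2\vartheta_z$. If $\sqrt m\le\epsilon_0$, the term $\epsilon_0$ suffices. If $m\ge1$, the term $\epsilon=1$ suffices. Otherwise two consecutive scales satisfy $\epsilon\le\sqrt m<2\epsilon$, and they contribute $\epsilon+m/(2\epsilon)\ge\sqrt m$.

*Step 2: a union bound.* Fix $z\in\mathcal Z$ and $\epsilon\in\mathcal E_z$. By the definition of $\vartheta_z$,
$$v:=16\epsilon^2Tz\ \ge\ s_z:=\max\{Nz,1/(Nz)\}\ \ge\ 1.$$
Cut $[T]$ into consecutive blocks of $1/z$ rounds, the last possibly shorter. Since $Tz>T\gamma/2\ge1/2$, there are at most $2Tz$ blocks. For a set $S$ of blocks, let
$$X_t^S=\mathbb I\{A_t=i,\ z(t)=z\}\cdot\frac1M\,\#\{j:I_i^j(t)\text{ meets a block of }S\}.$$
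Let $\chi^S_{t,j}$ indicate that $I_i^j(t)$ contains the first round of a block of $S$.

A window that meets a block either starts in it or contains its first round. The windows of round $t$ are $\mathcal F_t$-measurable, and $\Pr(A_t=i\mid\mathcal F_t)\le2z(t)$. Therefore
$$\sum_t\mathbb E[X_t^S\mid\mathcal F_t]\le2|S|+\frac{2z}M\sum_{t:\,z(t)=z}\sum_j\chi_{t,j}^S.$$

Write $z=2^n\min\mathcal Z$ and $\epsilon=2^{-r}$, and set $\omega_{z,\epsilon}=2^{-n-r-2}$. These weights sum to at most one. Divide the failure probability $\delta\omega_{z,\epsilon}$ among the sets $S$ in proportion to $v^{-2|S|}$. The normalizing sum satisfies
$$\ln\sum_Sv^{-2|S|}\le\frac{2Tz}{v^2}=\frac1{8\epsilon^2v}.$$
By (9), with probability at least $1-\delta$, the following holds for all $z$, $\epsilon$ and $S$ at once:
$$\sum_tX_t^S\le\frac{4z}M\sum_{t:\,z(t)=z}\sum_j\chi^S_{t,j}+(4+2\ln v)|S|+\frac1{8\epsilon^2v}+\ln\frac1{\delta\omega_{z,\epsilon}}.\tag{11}$$

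*Step 3: random rounding.* Fix a sample path on which (11) holds, and any admissible family. Obtain $\nu^z$ from $\mu^z$ by moving the mass of each block to its first round. Put $\nu=\sum_z\nu^z$. By (7), $|\nu|\le c_i$.

Lay the blocks $J$ end to end on the real line, as half-open segments of lengths $\mu^z(J)$. Let $S$ consist of the blocks whose segments meet a uniformly shifted copy of the lattice $\epsilon^2\mathbb Z$. A run of consecutive blocks with total mass $m$ contains a block of $S$ with probability exactly $\phi_\epsilon(m)$. Consequently:

- a window $I$ meets a block of $S$ with probability at least $\phi_\epsilon(\mu^z(I))$;
- the mean of $\chi^S_{t,j}$ is $\phi_\epsilon(\nu^z(I_i^j(t)))\le\phi_\epsilon(\nu(I_i^j(t)))$;
- the mean of $|S|$ is at most $|\mu^z|/\epsilon^2$.

*Step 4: summation.* Average (11) over the shift, multiply by $M\epsilon/z$, and sum over $z$ and $\epsilon$. By (10), the left side is at least the objective defining $H_i$. We bound the four terms on the right.

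By (10), the first is at most $16\sum_{t,j}f(\nu(I_i^j(t)))\le16\,\Gamma_i(c_i)$.

For the second, put $u=\sqrt v$, so that $(4+2\ln v)/\epsilon=16\sqrt{Tz}\,(1+\ln u)/u$. As $\epsilon$ runs through $\mathcal E_z$, the value $u$ starts at one or more and doubles. The function $(1+\ln u)/u$ decreases on $[1,\infty)$, so its sum is at most $\sum_{n\ge0}(1+n\ln2)2^{-n}=2+2\ln2$. By (7), the second term is at most
$$55M\sum_z|\mu^z|\sqrt{T/z}\le55M\sqrt{NT}.$$

For the third, use $v\ge s_z$, $\sum_\epsilon1/\epsilon\le2/\vartheta_z$ and $z\vartheta_z\ge\gamma/4$:
$$M\sum_{z,\epsilon}\frac1{8z\epsilon v}\le\frac M\gamma\sum_z\frac1{s_z}\le\frac{4M}\gamma.$$

Since $\min\mathcal Z>\gamma/2$, the fourth is at most
$$\frac{2M}\gamma\sum_{n,r\ge0}2^{-n-r}\Big((n+r+2)\ln2+\ln\frac1\delta\Big)\le\frac M\gamma\Big(23+8\ln\frac1\delta\Big).$$
Adding the four bounds proves the lemma. ∎

**Lemma 5.** *For each arm $i$, with probability at least $1-2\delta$,*
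$$\sum_{t,j}\big(1-l_i^j(t)\big)-\sum_{x:\,i_x=i}\frac{g_x+\theta_x}{q_x}+2\sum_x\theta_x\le10M\sqrt{\alpha NT}+\frac{3M}\gamma\ln\frac1\delta.$$

The proof is in Appendix A.

**Theorem 1.** *There is a universal constant $C$ with the following property. Run MUD-FTRL with any prior $\pi$ and any $\alpha\ge1$ against any adaptive adversary. Fix $T$, an arm $i$ and $\delta\in(0,1)$. Let $G_k=\Gamma_k(\ln(\mathrm e/\pi_k))$, evaluated on the realized delays. With probability at least $1-\delta$,*
$$R_i\le C\left[G_i+\sum_{k=1}^N\Big(\pi_k+\frac1N\Big)G_k+M\sqrt{NT}\Big(\sqrt\alpha+\frac{\ln(1/\delta)}{\sqrt\alpha}\Big)\right].\tag{12}$$
*In particular, for $\alpha=1$ and an oblivious adversary, $\mathcal R=\mathcal O(M\sqrt{NT}+\max_kG_k)$.*

*Proof.* If $T<\alpha N$, then $R_i\le MT\le M\sqrt{\alpha NT}$. Assume therefore that $T\ge\alpha N$, so that $1/\gamma=\sqrt{NT/\alpha}$. Define the deterministic probability vector
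$$\beta_k=\big(99\,\mathbb I\{k=i\}+32\pi_k+64/N\big)/195.$$
Since $R_i=\sum_{t,j}(1-l_i^j(t))-\sum_xg_x$, Lemmas 2, 3 and 5 give, with probability at least $1-2\delta/3$,
$$R_i\le10M\sqrt{\alpha NT}+\frac{3M}\gamma\ln\frac3\delta+195\Big(24\sum_k\beta_kH_k+\frac{17M}\gamma\Big).$$

Let $Y_k=\frac\gamma{8M}[H_k-16G_k-82M\sqrt{NT}]_+$. Lemma 4 gives $\Pr(Y_k>a)\le\mathrm e^{-a}$, so $\mathbb E\,\mathrm e^{Y_k/2}\le2$. By convexity, $\mathbb E\exp(\sum_k\beta_kY_k/2)\le2$. Hence, with probability at least $1-\delta/3$,
$$\sum_k\beta_kH_k\le16\sum_k\beta_kG_k+82M\sqrt{NT}+\frac{16M}\gamma\ln\frac6\delta.$$
The two bounds together give (12). Integrating over $\delta$ gives the bound in expectation. ∎

With $\alpha=\ln(\mathrm e/\delta)$, the last term of (12) is $\mathcal O(M\sqrt{NT\ln(\mathrm e/\delta)})$, the order that is necessary even without delay [4]. To cover all arms at once, as is needed when the best arm is random, replace $\delta$ by $\delta/N$. Neither choice affects the delay terms.

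### B. Minimax Regret

We now prove a matching lower bound. Lemma 6 reduces $\Gamma^*$ to subsets of arms, and Lemma 7 builds a hard instance for each subset.

**Lemma 6.** *Let $V=\max_{\emptyset\ne U\subseteq[N]}\min_{i\in U}\Gamma_i(\ln(\mathrm e|U|))$. Then $V\le\Gamma^*\le\sqrt2\,V$. The upper bound is achieved by a prior proportional to $r^{-2}$, where $r$ is the rank of the arm in a suitable order.*

*Proof.* For any $\pi$ and $U$, some $i\in U$ has $\pi_i\le1/|U|$. This gives $V\le\Gamma^*$.

Conversely, start with $U=[N]$. Choose $i\in U$ with $\Gamma_i(\ln(\mathrm e|U|))\le V$, give it rank $|U|$, remove it, and repeat. Under the stated prior, the arm $i$ of rank $r$ has $\pi_i\ge1/(2r^2)$, so $\ln(\mathrm e/\pi_i)\le2\ln(\mathrm er)$. Now apply (4). ∎

**Lemma 7.** *For every set $U$ of $n\ge2$ arms,*
$$\mathcal R^*(\mathbf d)\ge\frac1{24n}\sum_{i\in U}\Gamma_i(\ln(\mathrm en)).$$

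*Proof.* We use the sign construction of [13], with an independent Gaussian process for each arm. Put $m=\ln(\mathrm en)$. For $i\in U$, let $\mu^i$ attain $\Gamma_i(m)$ with $|\mu^i|=m$. Draw independent centered Gaussians $\xi_{i,s}$ with variances $\mu^i_s$, and write $\xi_i(I)=\sum_{s\in I}\xi_{i,s}$. Set
$$l_i^j(t)=\tfrac12\big(1-\operatorname{sgn}\xi_i(I_i^j(t))\big),$$
with $\operatorname{sgn}0=0$. Arms outside $U$ have loss $1/2$.

Reports received before round $t$ depend only on the $\xi_{i,s}$ with $s<t$ and on the player's own randomness. The losses of round $t$ depend only on the $\xi_{i,s}$ with $s\ge t$. Every player therefore has expected loss $MT/2$.

Let $Z_i=\xi_i([T])/\sqrt m$, and compare with $i^*=\arg\max_{i\in U}Z_i$. It suffices to show that, for each $i\in U$ and each window $I$,
$$\mathbb E\big[\mathbb I\{i^*=i\}\operatorname{sgn}\xi_i(I)\big]\ge\frac{f(\mu^i(I))}{12n}.\tag{13}$$

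Assume $\mu^i(I)>0$, and put $\rho=\sqrt{\mu^i(I)/m}$. Let $Y$ be standard normal, with density $\varphi$ and upper tail $Q$. Given all the $Z_k$, the conditional mean of $\operatorname{sgn}\xi_i(I)$ is $\zeta(Z_i)$, where
$$\zeta(a)=\mathbb E\operatorname{sgn}\big(\rho a+\sqrt{1-\rho^2}\,Y\big).$$
This function is odd and non-decreasing, and $\zeta(a)\ge\Pr(|Y|\le\rho a)$ for $a>0$.

Choose $a_0$ with $Q(a_0)=1/(2n)$. The left side of (13) equals
$$\int_0^\infty\zeta(a)\big[(1-Q(a))^{n-1}-Q(a)^{n-1}\big]\varphi(a)\,da.$$
The integrand is nonnegative. Restricting it to $a\ge a_0$ gives the lower bound
$$\frac{\zeta(a_0)}n\Big[1-\Big(1-\frac1{2n}\Big)^n-(2n)^{-n}\Big]\ge\frac{\zeta(a_0)}n\Big[1-\mathrm e^{-1/2}-\frac1{16}\Big]\ge\frac{0.33\,\zeta(a_0)}n.$$

The square $[-a_0,a_0]^2$ lies in the disc of radius $\sqrt2a_0$. Comparing their Gaussian measures gives $(1-1/n)^2\le1-\mathrm e^{-a_0^2}$. Hence $a_0^2\ge\ln\frac{n^2}{2n-1}\ge m/9$, and so $\rho a_0\ge f(\mu^i(I))/3$. By concavity of $a\mapsto\Pr(|Y|\le a)$,
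$$\zeta(a_0)\ge f(\mu^i(I))\Pr(|Y|\le1/3)\ge0.26\,f(\mu^i(I)).$$
Since $0.33\cdot0.26>1/12$, (13) follows. ∎

**Theorem 2.** *For all $N\ge2$, all $M,T\ge1$ and every delay array $\mathbf d=(d_i^j(t))$,*
$$\mathcal R^*(\mathbf d)=\Theta\big(M\min\{T,\sqrt{NT}\}+\Gamma^*\big),$$
*with universal constants. MUD-FTRL attains this rate with $\alpha=1$ and the prior of Lemma 6. If the delays do not depend on the arm, it attains the rate with its default parameters.*

*Proof.* The upper bounds follow from Theorem 1, Lemma 6 and $\mathcal R\le MT$.

Lemma 7 gives $\mathcal R^*(\mathbf d)\ge V/48$. Here a maximizing set with one arm is first enlarged by an arbitrary second arm. By Lemma 6, $\mathcal R^*(\mathbf d)\ge\Gamma^*/68$.

For the other term, we use [2, Theorem 5.1]: for all $N\ge2$ and $T$, some distribution over loss sequences in $[0,1]^{N\times T}$ forces expected regret at least $\frac1{20}\min\{T,\sqrt{NT}\}$ on every undelayed bandit player. Give all users these same losses. An undelayed player can simulate any fixed delay array, so $\mathcal R^*(\mathbf d)\ge\frac M{20}\min\{T,\sqrt{NT}\}$. ∎

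## VI. Applications

We evaluate the bounds in two situations. The proofs are in Appendix B.

### A. Users with Arbitrary Response Times

**Corollary 1.** *In the model of [1], MUD-FTRL with default parameters satisfies*
$$\mathcal R=\mathcal O\bigg(M\sqrt{NT}+\sum_{j=1}^M\min_{S\subseteq[T]}\Big\{|S|+\sqrt{\ln N\textstyle\sum_{t\notin S}d_t^j}\Big\}\bigg).$$

The total regret is thus at most a constant times the sum of the single-user bounds of [8], although one arm must serve all users. Taking $S$ to be the unreported rounds of each user gives (2). By the Cauchy–Schwarz inequality, $\sum_j\sqrt{D_j}\le\sqrt{MD}$, which yields the comparison with (1).

### B. Users and Arms with Persistent Response Times

**Corollary 2.** *Let $T\ge N$, and suppose that $d_i^j(t)=d_i^j$ for all $t$.*

*(a) If $d_i^j=d^j$ for all $i$, then*
$$\mathcal R^*(\mathbf d)=\Theta\Big(M\sqrt{NT}+\sum_j\min\{T,\sqrt{Td^j\ln N}\}\Big).$$

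*(b) Suppose that $(d_i^j+1)\ln(\mathrm eN)\le T$ for all $i,j$. Put $\sigma_i=\sum_j\sqrt{d_i^j}$, and order the arms so that $\sigma_1\ge\dots\ge\sigma_N$. Then*
$$\mathcal R^*(\mathbf d)=\Theta\Big(M\sqrt{NT}+\max_{r\in[N]}\sigma_r\sqrt{T\ln(\mathrm er)}\Big).$$

For example, take $N=2$ and $T\ge M^3$. Give one user delay $M^2$ and all other users delay $1$. The resulting orders are:

| Bound | Order |
|---|---|
| [1], in terms of $d_{max}$ | $M^2\sqrt T$ |
| [8], waiting for all reports | $M^2\sqrt T$ |
| [1], in the form (1) | $M^{3/2}\sqrt T$ |
| MUD-FTRL, and the minimax regret | $M\sqrt T$ |

Part (b) also shows that the logarithm in the delay term counts the slow arms rather than all arms.

## VII. Conclusion

We have determined the minimax regret of multi-user delayed bandits, up to universal constants, for every array of user-, round- and arm-dependent delays. In the model of [1], one algorithm attains it without knowing the horizon or the delays. The guarantee extends, with high probability, to adaptive adversaries.

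Two limitations remain. First, the constants are large and we report no experiments, so the improvement concerns the order of the regret. Second, constant-factor optimality for arm-dependent delays uses a ranking of the arms. By (4), the uniform prior loses at most a factor of $\sqrt{\ln(\mathrm eN)}$ in the delay term. We do not know whether this loss can be removed without such a ranking.

## Appendix

### A. Proof of Lemma 5

Put
$$\bar g_t=\frac1M\sum_j\big(1-l_i^j(t)\big),\qquad X_t=\mathbb I\{A_t=i\}\,\frac{\bar g_t+\theta_i(t)}{q_i(t)},\qquad u=\frac{\gamma}{2q_i(t)}.$$
Then $u\le\theta_i(t)\le1/2$. Since $-\ln(1-a)\le a+a^2$ on $[0,1/2]$, we have $\mathrm e^{-u(\bar g_t+\theta_i(t))}\le1-u\bar g_t$. Hence
$$\mathbb E\big[\mathrm e^{-\gamma X_t/2}\mid\mathcal F_t\big]\le1-\frac{\gamma\bar g_t}{2(1+N\gamma_t)}\le\exp\Big(-\frac\gamma2(\bar g_t-N\gamma_t)\Big).$$
By Markov's inequality, with probability at least $1-\delta$,
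$$\sum_t(\bar g_t-X_t)\le N\sum_t\gamma_t+\frac2\gamma\ln\frac1\delta.$$

Next, $2\theta_{A_t}(t)$ lies in $[0,1]$ and is at most $N\gamma_t+\gamma_t/q_{A_t}(t)$. Its conditional mean is thus at most $2N\gamma_t$. By (9), with probability at least $1-\delta$,
$$\sum_t2\theta_{A_t}(t)\le4N\sum_t\gamma_t+\ln\frac1\delta.$$
Add the two bounds, multiply by $M$, and use $N\sum_t\gamma_t\le2\sqrt{\alpha NT}$. ∎

### B. Proofs of Corollaries 1 and 2

*Corollary 1.* Fix a user $j$ and a set $S$, and write $I_t$ for that user's window in round $t$. For $t\notin S$, let $n_t$ count the rounds $s\notin S$ with $I_s\cap I_t\ne\emptyset$. Counting each intersecting pair from its earlier round gives $\sum_{t\notin S}n_t\le\sum_{t\notin S}(2d_t^j+1)$.

Windows that contain a given round $r$ all meet one another, so $\sum_{t\notin S:\,r\in I_t}1/n_t\le1$. By the Cauchy–Schwarz inequality, for $|\mu|\le m$,
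$$\sum_tf(\mu(I_t))\le|S|+\sqrt{\sum_{t\notin S}n_t}\sqrt{\sum_{t\notin S}\frac{\mu(I_t)}{n_t}}\le|S|+\sqrt{m\sum_{t\notin S}(2d_t^j+1)}.$$
Take $m=\ln(\mathrm eN)\le\min\{N,3\ln N\}$, sum over users, and apply Theorem 1. ∎

*Corollary 2.* We claim that, for $m\ge1$,
$$\frac13\sum_j\min\Big\{T,\sqrt{Tm(d_i^j+1)}\Big\}\le\Gamma_i(m)\le\sum_j\min\Big\{T,\sqrt{Tm(d_i^j+1)}\Big\}.\tag{14}$$
Each round lies in at most $d_i^j+1$ windows of user $j$. The upper bound follows from this, the Cauchy–Schwarz inequality and $f\le1$.

For the lower bound, take $\mu_s=m/T$. At least $T/2$ windows of user $j$ have length at least $\min\{d_i^j+1,T/2\}$. Each contributes at least $2^{-1/2}\min\{1,\sqrt{m(d_i^j+1)/T}\}$. This proves (14).

Part (a) now follows from Theorem 2 and $\Gamma^*=\Gamma_1(\ln(\mathrm eN))$. Part (b) follows from Theorem 2 and Lemma 6, because among sets $U$ of size $r$, the quantity $\min_{i\in U}\sigma_i$ is largest for $U=[r]$. In both parts, replacing $d_i^j+1$ by $d_i^j$ changes the sums in (14) by at most $M\sqrt{T\ln(\mathrm eN)}\le M\sqrt{NT}$. ∎
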